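\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Exp}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\risk}{risk}

\title{Estimation from Relative Measurements in Mobile Networks with Arbitrary Switching Topology:\\ The Optimal Competitive Ratio of Deterministic Averaging Weights Is $\Theta(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mobile nodes can estimate scalar variables, such as clock offsets, from noisy relative measurements by repeated weighted averaging. We determine how well the weights can be chosen when nothing is known about the motion. There are $n$ nodes and a reference, and the noise is uncorrelated with known variances. A local rule that stores one extra number, scalar split covariance intersection, is shown to have a worst-case mean square error at most $20n+9$ times that of the best nonnegative weights in hindsight. This holds at every node and time, for every sequence of undirected graphs. It allows measurement biases with known bounds and drift of a known level common to all nodes. No deterministic causal choice of weights improves the order $n$. Local linear algorithms with polylogarithmic memory gain at most polylogarithmic factors if they are deterministic or form only convex combinations. Without bias and drift, the rule is consistent on every graph sequence on which a centralized estimator can be consistent under Gaussian noise.
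\end{abstract}

\section{Introduction}\label{sec:intro}
We study a network of mobile nodes in which each node $u$ has an unknown \emph{node variable} $x_u\in\R$. Two nodes $u$ and $v$ that are in range at step $k$ can exchange messages and measure
\begin{align}\label{eq:meas}
 \zeta_{uv}(k)=x_u-x_v+\epsilon_{uv}(k),
\end{align}
where $\epsilon_{uv}(k)$ is noise. One \emph{reference node} knows its variable, and the other $n$ nodes have to estimate theirs. The main application is time synchronization, where the variables are the offsets or log-skews of the clocks.

The standard distributed method is weighted averaging. Each neighbor $v$ gives node $u$ an estimate $\hat x_v+\zeta_{uv}$ of $x_u$, and $u$ takes a convex combination of these and its own estimate. The accuracy depends on the weights. Constant weights leave a noise floor. Decaying weights remove the floor, but then a node that is rarely in contact may never forget its initial value. The right weights depend on how the nodes have moved and on how they will move. This paper asks how close the nodes can come to those weights without any model of the motion.

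\subsection{Related work}
In a static network, the variance of the best linear unbiased estimator (BLUE) is an effective resistance~\cite{Karp,BH}. For mobile networks, Liao and Barooah~\cite{LB} analyzed weighted averaging with eventually constant weights. They showed that the mean and correlation of the error converge if the graphs follow an ergodic Markov chain with positive self-transition probabilities and their union is connected. They left the weights unspecified and the convergence rate open. Their later algorithm~\cite{DiSync} drives the variance to zero with a decreasing gain that all nodes share. Its analysis assumes Markovian switching or connectivity over intervals of bounded length.

For the related leaderless consensus problem without noise, it is enough that the undirected edges that occur infinitely often form a connected graph~\cite{Moreau}. With noise and prescribed gains, Chen, Wang, Chen and Yin~\cite{Chen} found a threshold. If the connectivity intervals grow like a power of $k$, the critical exponent is $1/2$.

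Two lines of work choose weights from a locally stored measure of confidence. Feinerman and Korman~\cite{FK} proved that such a rule is competitive with the best unrestricted algorithm. They require that nodes that meet have disjoint histories, which excludes repeated meetings, and they leave dependent meeting patterns for future work. Split covariance intersection, due to Julier and Uhlmann~\cite{JU}, maintains a valid error bound under unknown correlations. Cros, Amblard, Prieur and Da Rocha~\cite{Cros} proved that a single such fusion of two estimates is optimal among conservative fusions. Their result does not bound the loss that accumulates over many fusions in a network.

\subsection{Contribution}
We compare an algorithm with the best nonnegative weights in hindsight. These may be tuned to the whole graph sequence, and separately to each node and time at which the error is evaluated. Without bias and drift, and when the contact rates converge to a connected graph, they asymptotically attain the variance of the centralized BLUE. The worst ratio of the mean square error of an algorithm to this benchmark is its \emph{competitive ratio}.

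The main result is that the best competitive ratio of deterministic causal weights is $\Theta(n)$. The upper bound is attained by scalar split covariance intersection. The update is thus known, and the contribution is the guarantee: the loss is $O(n)$ however many fusions take place and in whatever order. No connectivity assumption is needed, and bounded bias and drift of a common level are allowed. To our knowledge, no finite competitive ratio was previously known for this problem on general graph sequences. The matching lower bound holds even for weights computed centrally from the entire past. For local algorithms with polylogarithmic memory it survives, up to polylogarithmic factors, if either negative coefficients or randomization is allowed. With both allowed, we prove only a bound of about $\sqrt n$.

Without bias and drift, the analysis also gives the exact connectivity condition for consistency. It gives a convergence rate as well, which depends on the number of connectivity intervals and not on their lengths.

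Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} presents the algorithm and the results. Section~\ref{sec:proof} proves the upper bound. Section~\ref{sec:examples} gives examples, including the network that proves the matching lower bound. The remaining proofs are in the appendices.

\section{The estimation problem}\label{sec:problem}
The nodes are $0,1,\dots,n$, and node $0$ is the reference, with $x_0\equiv0$. At step $k=0,1,\dots$ there is an undirected \emph{measurement graph} $\G(k)$, in which $u$ has the neighbor set $\N_u(k)$. Each edge carries one measurement~\eqref{eq:meas} of the current values $x_u(k)-x_v(k)$. Both ends know it, with $\zeta_{vu}(k)=-\zeta_{uv}(k)$. Messages between neighbors are exact. The variables may drift:
\[
 x_u(k+1)=x_u(k)+\eta_u(k),\qquad u\ne0.
\]
The noises of distinct measurements and the increments $\eta_u(k)$ are all mutually uncorrelated, and
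\begin{align*}
 \Var\epsilon_{uv}(k)&=1/c_{uv}(k), & |\Exp\epsilon_{uv}(k)|&\le b_{uv}(k),\\
 \Var\eta_u(k)&=q(k), & |\Exp\eta_u(k)|&\le\delta(k).
\end{align*}
The \emph{precision} $c_{uv}(k)\in(0,\infty)$ and the bias bound $b_{uv}(k)$ are known to $u$ and $v$. We put $c_{uv}(k)=0$ when the edge is absent. The drift levels $q(k)$ and $\delta(k)$ are known and are the same for all $u\neq0$.

A \emph{network} is any deterministic sequence $(\G(k),c(k),b(k),q(k),\delta(k))_{k\ge0}$. Random motion that is independent of the noise and drift is covered by conditioning on the motion. The \emph{basic model} is the case $b=q=\delta=0$. The \emph{risk} of an estimate $\hat x_u(k)$ is the supremum of $\Exp(\hat x_u(k)-x_u(k))^2$ over all initial values $x(0)\in\R^n$ and all admissible means. In the basic model, the risk of a linear estimate is its variance if it is unbiased, and is infinite otherwise.

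\subsection{Relation to skew and offset estimation}
Let the clock of $u$ read $\tau_u(t)=\alpha_ut+\beta_u$ at global time $t$. As explained in~\cite{LB}, pairwise synchronization yields measurements~\eqref{eq:meas} of both $\log\alpha_u$ and $\beta_u$. The offset measurements have the bias $\beta_v(1-\alpha_u/\alpha_v)$, which our model covers when a bound on it is known.

One can also track the clock error $x_u(k)=\tau_u(t_k)-t_k$ directly, where $t_k$ is the time of step $k$. If $|\alpha_u-1|\le\varrho$, we take $\delta(k)=\varrho(t_{k+1}-t_k)$, as in the bounded-drift model of~\cite{PR}. Then $q$ accounts for oscillator noise and $b$ for asymmetric delays.

\section{Algorithm and results}\label{sec:main}
\subsection{Algorithm for distributed estimation from relative measurements}
Estimates start at $0$, and $\hat x_0\equiv0$. Every other node uses the update law of~\cite{LB}, with zero weights permitted:
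\begin{align}\label{eq:algo}
 \hat x_u(k+1)=a_{uu}(k)\hat x_u(k)+\sum_{v\in\N_u(k)}a_{uv}(k)\big(\hat x_v(k)+\zeta_{uv}(k)\big).
\end{align}
The weights of each node are nonnegative, sum to one, and do not depend on the measured values. The benchmark is
\begin{align}\label{eq:R}
 R_u(k):=\min\big\{\risk\hat x_u(k):\ \text{all choices of the weights at steps }0,\dots,k-1\big\}\in(0,\infty].
\end{align}

To choose its weights locally, node $u$ keeps a bound $s_u(k)$ on its root mean square error. We set $s_0\equiv0$ and $s_u(0)=\infty$ for $u\ne0$. At step $k$, node $u$ gives weight $0$ to neighbors with $s_v(k)=\infty$. For the other neighbors it puts $d_v=s_v(k)+b_{uv}(k)$, and it finds the minimizer $\lambda$ of
\begin{align}\label{eq:F}
 F(\lambda):=\lambda^2+\sum_v c_{uv}(k)\,(1-\lambda d_v)_+^2\qquad\text{over }\lambda\ge1/s_u(k).
\end{align}
Here $y_+=\max(y,0)$, and $F$ is strictly convex and piecewise quadratic. The node then sets
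\begin{align}\label{eq:rule}
\begin{aligned}
 r_u(k)&=F(\lambda)^{-1/2}, &\qquad a_{uv}(k)&=r_u(k)^2\,c_{uv}(k)\,(1-\lambda d_v)_+,\\
 s_u(k+1)^2&=\big(r_u(k)+\delta(k)\big)^2+q(k), & a_{uu}(k)&=1-\textstyle\sum_{v\in\N_u(k)}a_{uv}(k).
\end{aligned}
\end{align}
If $u$ and all its neighbors have infinite bounds, then $r_u(k)=s_u(k+1)=\infty$ and $a_{uu}(k)=1$. In the basic model, \eqref{eq:F} is the Lagrange dual of the problem of choosing the best parameters in scalar split covariance intersection~\cite{JU,Cros}. The procedure is summarized in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Update at node $u\neq0$}\label{alg}
\begin{algorithmic}[1]
\State $\hat x_u\gets0$, \ $s_u\gets\infty$
\Loop
 \State Measure $\zeta_{uv}$ and receive $(\hat x_v,s_v)$ from each current neighbor $v$
 \State Minimize \eqref{eq:F} and compute the weights in \eqref{eq:rule}
 \State Update $\hat x_u$ by \eqref{eq:algo} and $s_u$ by \eqref{eq:rule}
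\EndLoop
\end{algorithmic}
\end{algorithm}

\subsubsection{Asynchronous implementation}
A node stores and transmits two numbers. It needs neither an identifier nor the value of $n$. In the basic model, the state of a node without neighbors does not change, and the rule does not refer to $k$. The nodes therefore need no iteration counter and no common schedule. With drift, a node also enlarges $s_u$ according to~\eqref{eq:rule} as time passes.

\subsection{Performance with arbitrary switching}
\begin{thm}\label{thm:upper}
For every network as in Section~\ref{sec:problem}, every node $u\ne0$ and every time $k$, Algorithm~\ref{alg} satisfies
\[
 \risk\hat x_u(k)\ \le\ s_u(k)^2\ \le\ (20n+9)\,R_u(k).
\]
In the basic model, $20n+9$ can be replaced by $8n$. Moreover, if some choice of weights gives $\hat x_u(k)$ worst-case bias $B$ and variance $V$, then
\begin{align}\label{eq:BV}
 s_u(k)\le3B+\sqrt{20nV}.
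\end{align}
\end{thm}

So the error bound that a node reports is always valid, and it loses only a constant factor on the part of the error that is due to bias.

The competitive ratio of an algorithm is the supremum of $\risk\hat x_u(k)/R_u(k)$ over all networks on the given nodes and all $u\neq0$ and $k$ with $R_u(k)<\infty$. The next theorem shows that Algorithm~\ref{alg} has the best possible order.

\begin{thm}\label{thm:lower}
Let the weights in~\eqref{eq:algo} at step $k$ be any deterministic function of the entire network up to and including step $k$. Then the competitive ratio is at least $n/514$, already in the basic model.
\end{thm}

The following corollary relates Algorithm~\ref{alg} and the benchmark to connectivity and to centralized estimation. It is proved in Appendix~\ref{app:cor}.

\begin{cor}\label{cor}
Consider Algorithm~\ref{alg} in the basic model, and let $u\ne0$.
\begin{enumerate}
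\item Let $\G_\infty$ consist of the pairs $\{v,w\}$ with $\sum_kc_{vw}(k)=\infty$. If $\G_\infty$ has a path from $u$ to $0$, then $s_u(k)\to0$, so $\hat x_u(k)\to x_u$ in mean square. If it has none and the noises are independent and Gaussian, then no estimator of $x_u$, even a centralized one, is consistent for all $x$.
\item Suppose that $[0,k)$ contains $N\ge2n$ disjoint intervals, in each of which the edges with noise variance at most $\sigma^2$ together contain a path from $u$ to $0$. Then $s_u(k)^2\le32n^2\sigma^2/N$.
\item Suppose that $\frac1k\sum_{j<k}c_{vw}(j)\to\bar c_{vw}<\infty$ for all pairs, and that the graph with conductances $\bar c$ is connected. Let $\bar R_u$ be its effective resistance between $u$ and $0$. Then $R_u(k)$ and the variance of the centralized BLUE are both asymptotic to $\bar R_u/k$. In particular, $\limsup_k ks_u(k)^2\le8n\bar R_u$.
\end{enumerate}
\end{cor}

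\begin{rem}[Relation to Markovian switching and consensus]
Suppose that each edge has a fixed noise variance and that the graphs follow an irreducible finite Markov chain whose union graph is connected. Then the hypothesis of statement~3 holds almost surely, with no condition on self-transitions. For variances bounded above and away from zero, the condition in statement~1 is the connectivity condition of noise-free consensus~\cite{Moreau}. A threshold like that of~\cite{Chen} does not appear, because here the gains adapt to the contacts through the exchanged bounds $s_v$.
\end{rem}

The factor $n$ is not merely an effect of storing a single estimate. To state this, define the \emph{view} of a node at time $0$ to be its identifier. Its view at time $k+1$ consists of its own view at time $k$, the views at time $k$ of its neighbors in $\G(k)$, and the precisions of its edges to them. In a \emph{linear algorithm with $m$ registers}, each node stores a vector in $\R^m$, initially zero. The new vector is a linear function of the node's own vector, its neighbors' vectors and its new measurements. The estimate is a linear function of the vector. All coefficients may depend arbitrarily on the view, whose storage is not counted.

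Such an algorithm is \emph{randomized} if the coefficients may also depend on a random seed that all nodes share. The seed is independent of the noise, and the mean square error is averaged over it. The algorithm is \emph{averaging} if the registers of the reference stay at $0$ and every other node forms only convex combinations. That is, each new register of $u$ is a convex combination of registers of $u$ and of numbers $z+\zeta_{uv}$, with $z$ a register of a neighbor $v$, and the estimate is a convex combination of the registers.

\begin{thm}\label{thm:memory}
There is an absolute constant $\gamma>0$ such that, for all $n\ge2$ and $m\geq1$, the competitive ratio of a linear algorithm with $m$ registers is at least
\begin{enumerate}
\item $\gamma n/(m\log n)^4$ if it is deterministic;
\item $\gamma n/(m\log^4n)$ if it is averaging, randomized or not;
\item $\gamma\sqrt{n/m}$ in every case.
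\end{enumerate}
These bounds hold in the basic model with all noise variances equal to $1$.
\end{thm}

The proof is in Appendix~\ref{app:memory}.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}
Every choice of weights defines a unit flow through the network, and the variance of the estimate is the energy of that flow. As in electrical networks~\cite{LP}, a potential of small energy bounds the energy of all flows from below. We build such a potential from the numbers $s_v(j)$, and show that each node contributes only a constant to its energy over the whole history.

A \emph{route} from $(u,k)$ is a sequence $X_k=u,X_{k-1},\dots,X_0=0$ with $X_j\in\{X_{j+1}\}\cup\N_{X_{j+1}}(j)$ that stays at $0$ once it gets there. With $\zeta_{vv}=0$, its \emph{route estimate} is $\sum_{j<k}\zeta_{X_{j+1}X_j}(j)$. For a random route, put
\[
 p_v(j)=\Prob(X_j=v),\qquad f_{vw}(j)=\Prob(X_{j+1}=v,\,X_j=w),\qquad \bar f_{vw}(j)=\big(f_{vw}(j)-f_{wv}(j)\big)_+ .
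\]
Note that $\bar f_{0w}(j)=0$.

\begin{lem}\label{lem:routes}
The estimates $\hat x_u(k)$ of finite risk that~\eqref{eq:algo} can produce are exactly the convex combinations of route estimates. The risk of such a combination is $B^2+V$, where the worst-case bias and the variance are
\begin{align*}
 B&=\sum_{j<k}\sum_{v\ne0}\Big[p_v(j+1)\,\delta(j)+\sum_{w\in\N_v(j)}\bar f_{vw}(j)\,b_{vw}(j)\Big],\\
 V&=\sum_{j<k}\sum_{v\ne0}\Big[p_v(j+1)^2q(j)+\sum_{w\in\N_v(j)}\bar f_{vw}(j)^2/c_{vw}(j)\Big].
\end{align*}
\end{lem}
\begin{proof}
Run a Markov chain backward from $X_k=u$ with $\Prob(X_j=w\mid X_{j+1}=v)=a_{vw}(j)$ and with $0$ absorbing. Define $p,f,\bar f$ from it as above. Unrolling~\eqref{eq:algo} gives $\hat x_u(k)=\sum_{j,v,w}f_{vw}(j)\zeta_{vw}(j)$, and hence
\[
 \hat x_u(k)-x_u(k)=\sum_{j,v,w}\bar f_{vw}(j)\epsilon_{vw}(j)-\sum_j\sum_{v\ne0}p_v(j+1)\eta_v(j)-\sum_{v\ne0}p_v(0)x_v(0).
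\]
The risk is finite exactly when $p_0(0)=1$, that is, when the chain is a random route. Each measurement appears at most once with a nonzero coefficient, which gives the formulas for $B$ and $V$.

Conversely, given any random route, take $a_{vw}(j)=f_{vw}(j)/p_v(j+1)$, and $a_{vv}(j)=1$ if the denominator vanishes. By backward induction the resulting chain has the same $p$ and $f$, so it gives the same estimate.
\end{proof}

The same unrolling applies to averaging algorithms with any number of registers. Their risk is therefore also at least $R_u(k)$.

\begin{lem}\label{lem:valid}
The weights~\eqref{eq:rule} are nonnegative, and $\risk\hat x_u(k)\le s_u(k)^2$. Moreover, $r_u(k)\le s_u(k)$ and
\begin{align}\label{eq:key}
 \sum_vc_{uv}(k)\Big(1-\frac{s_v(k)+b_{uv}(k)}{r_u(k)}\Big)_+^2\ \le\ \frac1{r_u(k)^2}-\frac1{s_u(k)^2},
\end{align}
where the sum is over the neighbors with $s_v(k)<\infty$.
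\end{lem}
\begin{proof}
Drop the argument $k$ and write $r=r_u$. The case $r=\infty$ is trivial. Otherwise $r^{-2}=F(\lambda)\ge\lambda^2\ge s_u^{-2}$. So $r\le s_u$, and the left side of~\eqref{eq:key} is at most $F(\lambda)-\lambda^2\le r^{-2}-s_u^{-2}$.

Let $\omega_v=c_{uv}(1-\lambda d_v)_+$ and $\kappa=F'(\lambda)/2=\lambda-\sum_v\omega_vd_v$. By optimality, $\kappa\ge0$. If $\kappa>0$, then $\lambda>0$ and the constraint is active, so $s_u=1/\lambda<\infty$. Since $F(\lambda)=\lambda\kappa+\sum_v\omega_v$, we have $a_{uu}=r^2\lambda\kappa\ge0$. With the convention $0\cdot\infty=0$, it follows that
\[
 a_{uu}s_u+\sum_va_{uv}d_v=r^2\Big(\kappa+\sum_v\omega_vd_v\Big)=r^2\lambda .
\]

Assume inductively that the risk bounds hold at time $k$. In $\hat x_u(k+1)-x_u(k)$, the old errors and the means of the new noises together have $L^2$ norm at most $r^2\lambda$, by the triangle inequality. The centered new noises are orthogonal to them and to each other. Therefore
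\[
 \Exp\big(\hat x_u(k+1)-x_u(k)\big)^2\le r^4\Big(\lambda^2+\sum_v\omega_v^2/c_{uv}\Big)=r^4F(\lambda)=r^2 .
\]
Subtracting first the mean and then the centered part of $\eta_u(k)$ gives the bound $(r+\delta)^2+q$ at time $k+1$.
\end{proof}

The rule and all the claims are invariant under a change of the unit of $x$. To prove~\eqref{eq:BV} it is therefore enough to fix $(u,k)$ with
\begin{align}\label{eq:norm}
 1\le s_u(k)\le\infty
\end{align}
and to show that $3B+\sqrt{20nV}\ge1$. Let $\Psi(s)=\min(s,1)^2$ and $\theta(j)=\sum_{i=j}^{k-1}(\delta(i)+q(i))$. The potentials of $v$ before and after the averaging at step $j$ are
\[
 \phi_v(j)=\big(\Psi(s_v(j))-\theta(j)\big)_+,\qquad \phi'_v(j)=\big(\Psi(r_v(j))-\theta(j)\big)_+ ,
\]
and both are $0$ at the reference. We have $\phi_u(k)=1$ and $\phi'_v(j)\le\phi_v(j)$. For $w\in\N_v(j)$, define
\[
 \Delta_{vw}(j)=\big(\phi'_v(j)-\phi_w(j)-2b_{vw}(j)\big)_+ .
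\]
The main estimate is the following.

\begin{lem}\label{lem:energy}
\begin{enumerate}
\item For every $v\ne0$, $\ \sum_{j<k}\sum_{w\in\N_v(j)}c_{vw}(j)\Delta_{vw}(j)^2\le16$. In the basic model the bound is $8$.
\item There are numbers $\tilde q(j)\in[0,q(j)]$ with $\sum_{j<k}\tilde q(j)\le1$ such that $\phi_v(j+1)-\phi'_v(j)\le3\delta(j)+2\tilde q(j)$ for all $v$ and all $j<k$.
\end{enumerate}
\end{lem}
\begin{proof}
For statement~1, fix $j$ and write $r=r_v(j)$, $s=s_v(j)$ and $d_w=s_w(j)+b_{vw}(j)$. If $\theta(j)\ge1$ or $s_w(j)=\infty$, then $\Delta_{vw}(j)=0$. Otherwise $r<\infty$. The function $\Psi$ is $2$-Lipschitz and $\Psi(y)/y^2$ is nonincreasing, so
\[
 \Delta_{vw}(j)\le\big(\Psi(r)-\Psi(d_w)\big)_+\le\Psi(r)\big(1-d_w^2/r^2\big)_+\le2\Psi(r)\,(1-d_w/r)_+ .
\]
Define
\[
 \Gamma(y)=\int_y^\infty8\Psi(z)^2z^{-3}\,dz=\begin{cases}8-4y^2,&y\le1,\\ 4/y^2,&y\ge1,\end{cases}
\]
with $\Gamma(\infty)=0$. By~\eqref{eq:key} and the monotonicity of $\Psi$,
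\begin{align}\label{eq:step}
 \sum_wc_{vw}(j)\Delta_{vw}(j)^2\le4\Psi(r)^2\big(r^{-2}-s^{-2}\big)\le\Gamma(r_v(j))-\Gamma(s_v(j)).
\end{align}
The function $\Gamma$ takes values in $[0,8]$. It is $8$-Lipschitz in $y$ and $4$-Lipschitz in $y^2$, so
\[
 \Gamma(r_v(j))\le\Gamma(s_v(j+1))+8\delta(j)+4q(j).
\]
Let $j_0\le k$ be the first index with $\theta(j_0)<1$. Summing~\eqref{eq:step} over $j_0\le j<k$ and telescoping gives at most $8+8\theta(j_0)\le16$. In the basic model $\theta\equiv0$.

For statement~2, we have $\Psi(s_v(j+1))-\Psi(r_v(j))\le2\delta(j)+q(j)$ and $\theta(j)-\theta(j+1)=\delta(j)+q(j)$. Hence $\phi_v(j+1)-\phi'_v(j)\le3\delta(j)+2q(j)$. The same difference is also at most $(1-\theta(j+1))_+$. We can therefore take $\tilde q(j)=\min\{q(j),(1-\theta(j+1))_+\}$. This is at most $\min(\theta(j),1)-\min(\theta(j+1),1)$, and these differences sum to at most $1$.
\end{proof}

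\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first inequality is part of Lemma~\ref{lem:valid}. For the rest we may assume that $R_u(k)<\infty$ and that~\eqref{eq:norm} holds. Take any random route from $(u,k)$. Its potential is $\phi_u(k)=1$ at time $k$ and $0$ at time $0$. Telescoping along the route and taking expectations gives
\[
 1=\sum_{j<k}\sum_{v\ne0}p_v(j+1)\big[\phi_v(j+1)-\phi'_v(j)\big]+\sum_{j<k}\sum_{v,w}f_{vw}(j)\big[\phi'_v(j)-\phi_w(j)\big].
\]
In the second sum, the terms with $v=w$ are nonpositive. For $v\ne w$, the common part $\min(f_{vw},f_{wv})$ of the two opposite flows multiplies $(\phi'_v-\phi_v)+(\phi'_w-\phi_w)\le0$. So replacing $f$ by $\bar f$ does not decrease the sum. By Lemma~\ref{lem:energy} and the Cauchy--Schwarz inequality,
\begin{align*}
 1&\le3B+\sum_{j<k}\sum_{v\ne0}\Big[2p_v(j+1)\tilde q(j)+\sum_{w\in\N_v(j)}\bar f_{vw}(j)\Delta_{vw}(j)\Big]\\
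 &\le3B+\sqrt V\,\Big(4n\sum_{j:\,q(j)>0}\frac{\tilde q(j)^2}{q(j)}+16n\Big)^{1/2}\ \le\ 3B+\sqrt{20nV}.
\end{align*}
This proves~\eqref{eq:BV}. Since $(3B+\sqrt{20nV})^2\le(9+20n)(B^2+V)$, Lemma~\ref{lem:routes} gives $s_u(k)^2\le(20n+9)R_u(k)$. In the basic model the same computation reads $1\le\sqrt{8nV}$.
\end{proof}

\section{Examples}\label{sec:examples}
All networks in this section are in the basic model.

\subsection{Two limits of the guarantee}
Algorithm~\ref{alg} can lose a factor of order $n$ even on a simple network. Let $\G(k)$ be complete at every step, with unit variances. The bounds of the nodes $u\neq0$ stay equal, so each node averages only its measurements to the reference, and its variance is $1/k$. By Corollary~\ref{cor}, $R_u(k)\sim2/((n+1)k)$. The optimality of the rule is thus a worst-case statement.

The benchmark is the best that averaging can do, and other algorithms can do better. Let node $2$ meet node $1$ at step $0$ and the reference at step $1$, both times with variance $\varepsilon$. Let it meet node $1$ again at step $2$, with variance $1$. Then $R_1(3)=1+\varepsilon$, whereas node $1$ could reach variance $2\varepsilon$ by storing the first measurement and using it later.

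\subsection{A network that defeats any deterministic causal weights}
The construction offers many nodes a choice between a good estimate that they all share and a poor one that is their own. The first choice is better for the node itself. The second is better for a node that will later average them all.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since the weights are deterministic and causal, we can build the network step by step while inspecting them. We may assume that the risk is finite whenever the benchmark is finite. In the steps below, a node that has its first contact must then give weight $0$ to its initial estimate.

Suppose that at time $k$ a node $z$ has variance $V$, and that $R_z(k)\le V/\rho$ for an integer $\rho\geq1$. One contact with the reference gives this with $\rho=1$. We show how to double $\rho$.

At step $k$, take $K=256\rho$ nodes that have had no contact. Join each to $z$ with variance $V/\rho$, and to the reference with variance $16V$. By way of $z$, each of them has a benchmark of at most $2V/\rho$. If one of them gives the reference weight at least $1/2$, its variance is at least $4V$. Its ratio is then at least $2\rho$, and it becomes the new $z$.

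Otherwise all $K$ nodes give $z$ weight more than $1/2$. At step $k+1$, join one more unused node to all of them, with variance $16V$ on each edge. Its error is a multiple $\alpha\ge1/2$ of the error of $z$ at time $k$, plus noise that is uncorrelated with that error. Its variance is therefore at least $V/4$. It also has $K$ edge-disjoint routes to the reference, each of variance $32V$, so its benchmark is at most $32V/K=V/(8\rho)$. Again the ratio is at least $2\rho$.

Reaching $\rho=2^L$ takes at most $1+\sum_{i<L}(256\cdot2^i+1)\le257\cdot2^L$ nodes. If $n\ge257$, the largest $L$ with $257\cdot2^L\le n$ has $2^L>n/514$. For smaller $n$, $\rho=1$ suffices.
\end{proof}

\section{Summary}
We compared online choices of averaging weights with the best nonnegative weights in hindsight, on arbitrary sequences of undirected graphs. For deterministic weights the optimal competitive ratio is $\Theta(n)$. It is attained with two numbers per node, also under bounded bias and drift of a common level. Without bias and drift, the same rule is consistent under the weakest possible connectivity condition, and its variance is $O(n^2\sigma^2/N)$ after $N\ge2n$ connectivity intervals of any lengths.

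Several questions remain. For algorithms that combine randomization with negative coefficients, our bounds leave a gap between $\sqrt{n/m}$ and $n$. We have not treated nonlinear algorithms, unknown noise variances, or drift levels that differ between nodes. Finally, the potential in Lemma~\ref{lem:energy} uses the fact that scalar error bounds are totally ordered, so the argument does not cover matrix-valued covariance intersection.

\begin{thebibliography}{99}
\bibitem{LB} C.~Liao and P.~Barooah, ``Estimation from relative measurements in mobile networks with Markovian switching topology: clock skew and offset estimation for time synchronization,'' arXiv:1301.2218, 2013.
\bibitem{DiSync} C.~Liao and P.~Barooah, ``Accurate distributed time synchronization in mobile wireless sensor networks from noisy difference measurements,'' arXiv:1412.7888, 2014.
\bibitem{Karp} R.~Karp, J.~Elson, D.~Estrin and S.~Shenker, ``Optimal and global time synchronization in sensornets,'' Technical report, Center for Embedded Networked Sensing, UCLA, 2003.
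\bibitem{BH} P.~Barooah and J.~P.~Hespanha, ``Estimation on graphs from relative measurements,'' \emph{IEEE Control Systems Magazine}, vol.~27, no.~4, 2007.
\bibitem{Moreau} L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, no.~2, 2005.
\bibitem{Chen} G.~Chen, L.~Y.~Wang, C.~Chen and G.~Yin, ``Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises,'' arXiv:1510.07021, 2015.
\bibitem{FK} O.~Feinerman and A.~Korman, ``Clock synchronization and distributed estimation in highly dynamic networks: an information theoretic approach,'' arXiv:1504.08247, 2015.
\bibitem{JU} S.~J.~Julier and J.~K.~Uhlmann, ``General decentralized data fusion with covariance intersection,'' in \emph{Handbook of Multisensor Data Fusion}, CRC Press, 2001.
\bibitem{Cros} C.~Cros, P.-O.~Amblard, C.~Prieur and J.-F.~Da~Rocha, ``Revisiting split covariance intersection: correlated components and optimality,'' arXiv:2501.07915, 2025.
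\bibitem{PR} B.~Patt-Shamir and S.~Rajsbaum, ``A theory of clock synchronization,'' in \emph{Proc.\ ACM Symposium on Theory of Computing}, 1994.
\bibitem{LP} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{HKRL} M.~Hajiaghayi, R.~Kleinberg, H.~R\"acke and T.~Leighton, ``Oblivious routing on node-capacitated and directed graphs,'' \emph{ACM Transactions on Algorithms}, vol.~3, no.~4, 2007.
\bibitem{Beck} J.~Beck, ``Roth's estimate of the discrepancy of integer sequences is nearly sharp,'' \emph{Combinatorica}, vol.~1, no.~4, 1981.
\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Annals of Mathematics}, vol.~194, no.~3, 2021.
\end{thebibliography}

\appendix
\section{Proof of Corollary~\ref{cor}}\label{app:cor}
In the basic model $s_v(k+1)=r_v(k)\le s_v(k)$.

\emph{Statement 1.} Let $\{v,w\}$ be an edge of $\G_\infty$ with $s_w(k)\to0$. Suppose that $\lim_ks_v(k)>0$. For large $k$, \eqref{eq:key} gives $s_v(k+1)^{-2}-s_v(k)^{-2}\ge c_{vw}(k)/4$. The right side is not summable, which is a contradiction. So convergence to $0$ spreads from the reference along the edges of $\G_\infty$.

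Now suppose that the component of $u$ in $\G_\infty$ does not contain $0$, and add $1$ to all variables in it. This shifts by $\pm1$ the means of a set of measurements of finite total precision. The two Gaussian laws of the data are then mutually absolutely continuous. No estimator can converge in probability to $x_u$ under one law and to $x_u+1$ under the other.

\emph{Statement 2.} By scaling, we assume~\eqref{eq:norm} and show that $32n^2\sigma^2/N\ge1$. Each $\phi_v$ is nonincreasing with values in $[0,1]$. Also $\phi'_v(j)=\phi_v(j+1)$, and $\phi_u\equiv1$ on $[0,k]$. In one of the intervals, say $[k',k'')$, take a simple path $u=v_1,\dots,v_l,v_{l+1}=0$ whose $i$th edge is present at step $j_i$ with variance at most $\sigma^2$. Then
\[
 \sum_{i=1}^l\Delta_{v_iv_{i+1}}(j_i)\ge1-\sum_{i=2}^l\big[\phi_{v_i}(j_{i-1})-\phi_{v_i}(j_i+1)\big]\ge1-\sum_{v\ne0}\big[\phi_v(k')-\phi_v(k'')\big].
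\]
Summing over the intervals gives at most $nN$ distinct terms $\Delta_{vw}(j)$ whose total is at least $N-n\ge N/2$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:energy} give $N^2/4\le nN\sigma^2\cdot8n$, as required.

\emph{Statement 3.} The variance of the BLUE is the effective resistance between $u$ and $0$ for the conductances $\sum_{j<k}c_{vw}(j)$~\cite{Karp,BH}. It is therefore asymptotic to $\bar R_u/k$, and it is at most $R_u(k)$.

For the upper bound, let $\iota$ be the unit current from $u$ to $0$ for the conductances $\bar c$, so that $\sum_e\iota_e^2/\bar c_e=\bar R_u$. Rank the nodes by potential, breaking ties arbitrarily, with $\nu(0)=0$ and $\nu(v)\in\{1,\dots,n\}$ otherwise. The current is a probability mixture of paths along which $\nu$ decreases.

Fix $M$ and cut $[0,k)$ into $M+n$ consecutive blocks of nearly equal length. Draw a path from the mixture and an independent uniform $i\in\{1,\dots,M\}$. Cross each edge $(v,w)$ of the path in block $i+\nu(v)$, at a step $j$ drawn with probability proportional to $c_{vw}(j)$. For large $k$ this is a well-defined random route. The total precision of an edge $e$ in a block is asymptotic to $\bar c_ek/(M+n)$, and the edge carries the flow $|\iota_e|/M$ in each of $M$ blocks. By Lemma~\ref{lem:routes}, $kV\to(1+n/M)\bar R_u$. Let $M\to\infty$. The last claim then follows from Theorem~\ref{thm:upper}. \qed

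\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}
In each construction a node cannot tell which of its inputs other nodes also receive. A similar idea underlies lower bounds for oblivious routing in directed graphs~\cite{HKRL}. The proof of statement~1 also uses a pigeonhole argument from partial coloring~\cite{Beck} and a second moment argument of the kind used for sunflowers~\cite{ALWZ}.

A single measurement to the reference shows that every competitive ratio is at least $1$. We may therefore assume that $n$, and the quantity that multiplies $\gamma$, exceed any fixed constant. A randomized linear estimate of finite risk is unbiased for almost every seed. So for randomized algorithms it suffices to fix the seed and bound the expected risk on a random network with finitely many outcomes.

\subsection{Three-step networks}
At step $0$, a set of \emph{sources} is joined to the reference. At step $1$, each \emph{carrier} $i$ is joined to a set $S_i$ of sources. At step $2$, a \emph{target} is joined to the carriers. Once the set of sources is fixed, the view of carrier $i$ at time $2$ depends only on $(i,S_i)$.

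The coefficients of the measurements $(\zeta_{iv})_{v\in S}$ in the registers of carrier $i$, when $S_i=S$, span a subspace of $\R^S$ of dimension at most $m$. Let $\Pi_{i,S}$ be the orthogonal projection onto it. For every vector $y$ indexed by the sources, the estimate of the target at time $3$ satisfies
\begin{align}\label{eq:dual}
 \risk\ \ge\ \Big(|y|^2+\sum_i\big|\Pi_{i,S_i}(\mathbf 1-y|_{S_i})\big|^2\Big)^{-1}.
\end{align}
To see this, let $\xi_0$ be the coefficient vector of the measurements of step $0$ in that estimate. Let $\xi_i$ be that of the measurements of carrier $i$ at step $1$. The latter reach the target only through the registers of $i$, so $\xi_i=\Pi_{i,S_i}\xi_i$. Take $x=1$ at the target and the carriers, and $x_v=y_v$ at the sources. Unbiasedness gives
\[
 1=\langle\xi_0,y\rangle+\sum_i\langle\xi_i,\mathbf 1-y|_{S_i}\rangle .
\]
The variance is at least $|\xi_0|^2+\sum_i|\xi_i|^2$, so~\eqref{eq:dual} follows from the Cauchy--Schwarz inequality.

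\begin{proof}[Proof of statement 3]
Let $K=\lfloor(n-1)/3\rfloor$, which we may assume is at least $m$, and let $h=\lfloor\sqrt{Km}\rfloor$. Take $K+h$ sources and choose $h$ of them at random as \emph{hubs}. Match the others at random with $K$ carriers, and join each carrier to its partner and to all hubs. The target has $K$ edge-disjoint routes of three edges, so its benchmark is at most $3/K$.

Let $y$ be the indicator of the hubs. Given $S_i$, the vector $\mathbf 1-y|_{S_i}$ is a uniformly random coordinate vector. Its projection has expected squared norm at most $m/(h+1)$. By~\eqref{eq:dual} and Jensen's inequality, the expected risk is at least $1/(2\sqrt{Km})$. The ratio is at least $\sqrt{K/m}/6$.
\end{proof}

\begin{proof}[Proof of statement 1]
Let $\ell=\lceil3m\log_2n\rceil$. We may assume that $n\ge100\ell^4$. Take $\ell$ groups of $g=\lfloor n/(3\ell)\rfloor$ sources, and $K=\lfloor g/\ell\rfloor\ge n/(12\ell^2)$ candidate carriers. Below, $S$ ranges over the $g^\ell$ sets that contain one source from each group.

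Fix $(i,S)$. The projections of the $2^\ell$ vectors in $\{0,1\}^S$ lie in at most $(2n\sqrt\ell+1)^m<2^\ell$ cubes of side $1/n$ in the range of $\Pi_{i,S}$. Two of them share a cube. Their difference is a nonzero $\chi\in\{-1,0,1\}^S$ with $|\Pi_{i,S}\chi|^2\le m/n^2\le1/n$. After a change of sign, $\chi_v=1$ for some source $v$. Fix one such source and call it the \emph{mark} of $(i,S)$. Put $\pi_{i,S}=\mathbf 1-\chi\in\{0,1,2\}^S$. This vector vanishes at the mark.

We now find one sparse $y$ that agrees with many of the $\pi_{i,S}$. Let the $y_v$ be independent, equal to $1$ or $2$ with probability $p=\ell/g\le1/4$ each, and $0$ otherwise. Define
\[
 Y_{i,S}=\frac{\mathbf 1\{y|_S=\pi_{i,S}\}}{\Prob(y|_S=\pi_{i,S})},\qquad
 Z_{iv}=g^{-\ell}\sum_{S:\ (i,S)\text{ has mark }v}Y_{i,S}.
\]
Each row of the matrix $Z$ has expected sum $1$. The expectation $\Exp[Y_{i,S}Y_{i',S'}]$ is at most the product of $1/\Prob(y_v=\pi_{i,S}(v))$ over $v\in S\cap S'$. Each factor is at most $1/p$, and the factor at the mark is at most $2$. Two independent uniform sets $S,S'$ agree in each group independently with probability $1/g$. Hence
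\[
 \Exp\sum_i\Big(\sum_vZ_{iv}\Big)^2\le K\Big(1+\frac1{pg}\Big)^\ell\le eK,\qquad
 \Exp\sum_v\Big(\sum_iZ_{iv}\Big)^2\le K^2\cdot\ell\cdot\frac2g\cdot e\le2eK .
\]
The second bound sums over the $\ell$ groups that can contain the common mark.

Let $D$ be the size of a maximum matching of carriers to sources among the pairs with $Z_{iv}>0$. By K\"onig's theorem, some $D$ rows and columns cover all nonzero entries of $Z$. So $\sum_{i,v}Z_{iv}$ is at most $\sqrt D$ times the square root of the sum of all squared row and column sums. Taking expectations and applying the Cauchy--Schwarz inequality gives $K\le\sqrt{\Exp D}\,\sqrt{3eK}$, that is, $\Exp D\ge K/(3e)$. Also $\Exp(1+|y|^2)=1+5\ell^2\le6\ell^2$. Some outcome therefore has
\[
 \frac D{1+|y|^2}\ge\frac K{18e\ell^2}.
\]

Fix this outcome and use only the $D$ matched carriers. Give each a set $S_i$ with $y|_{S_i}=\pi_{i,S_i}$ whose mark is its matched source. The routes through the marks are edge-disjoint, so the benchmark of the target is at most $3/D$. By~\eqref{eq:dual}, the risk is at least $1/(|y|^2+1)$. The ratio is at least $K/(54e\ell^2)\ge n/(648e\ell^4)$.
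\end{proof}

\subsection{Layered networks}
\begin{proof}[Proof of statement 2]
Let $L$ be the largest integer with $(L+1)2^{L+2}+1\le n$, and let $K=2^{L+2}$. Then $L=O(\log n)$ and $K=\Omega(n/\log n)$. Layer $0$ consists of $K$ sources, which are joined to the reference at step $0$. At step $l=1,\dots,L$, choose a uniformly random set $H_l$ of $2^l$ \emph{hubs} in layer $l-1$. Match the other nodes of that layer uniformly at random with an equal number of new nodes, which form layer $l$. Join each new node to its partner and to all of $H_l$. At step $L+1$, join a target to all nodes of layer $L$. We count these as hubs too and call them $H_{L+1}$.

Following partners downward leads from each node $z$ of a layer to a source, the \emph{origin} of $z$. Distinct nodes of one layer have distinct origins, and every source is the origin of exactly one hub. Layer $L$ has at least $K/2$ nodes. Their partner chains give edge-disjoint routes of $L+2$ edges, so the benchmark of the target is at most $2(L+2)/K$.

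Call the coefficient of $\zeta_{v0}(0)$ in a register the \emph{share} of the source $v$. In each register the shares are nonnegative and sum to at most $1$. For $z$ in layer $l$, let $\mu(z)$ be the largest share of its origin among its registers at time $l+1$.

For $l\ge1$, condition on the steps before $l$ and on the set of $2^l+1$ neighbors of $z$ at step $l$. This determines the view of $z$, and hence the shares in its registers. Its partner is still uniform among those neighbors. Therefore $\Exp\mu(z)\le m2^{-l}$, and this bound also holds for $l=0$. The set $H_{l+1}$ is chosen independently of the earlier steps and has at most $4\cdot2^l$ elements. Thus
\[
 \Exp\sum_{z\in H_{l+1}}\mu(z)\le4m,\qquad l=0,\dots,L .
\]
Call a hub \emph{heavy} if $\mu(z)>1/(2L+2)$. The number $h$ of heavy hubs satisfies $\Exp h\le8m(L+1)^2$.

If the estimate of the target has finite risk, its shares sum to $1$. Every route from the target descends one layer at each step. A node that is not a hub has only one neighbor in the next layer, so every route through the origin of a hub $z$ passes through $z$. The share of that origin in the estimate is therefore at most $\alpha_z\mu(z)$, where $\alpha_z$ is the total weight that the estimate gives to the registers of $z$. In each layer the weights $\alpha_z$ sum to at most $1$.

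It follows that the origins of the hubs that are not heavy have total share at most $1/2$. The remaining share lies on $h$ sources, so the variance is at least $1/(4h)$. By Jensen's inequality the expected risk is at least $1/(32m(L+1)^2)$. The ratio is at least
\[
 \frac K{64m(L+1)^2(L+2)}=\Omega\Big(\frac n{m\log^4n}\Big).\qedhere
\]
\end{proof}

\end{document}
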